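# Compositional Abstractions of Nearly Minimal Dimension for Networks of Linear Switched Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Compositional methods build an abstraction of a network from local computations. We ask how many more states this requires than an abstraction designed for the network as a whole. We treat quadratically stable networks of independently switched linear systems on bounded-degree graphs with Yu's property A, a class that includes lattices, trees and planar graphs. For every $\delta>0$, we use matrix inequalities on patches of bounded size to compose an abstraction with bounded interaction range. Its dimension is at most $1+\delta$ times that of any unstructured linear abstraction with the same input and a mode-independent quadratic simulation function. The price is an arbitrarily small loss in decay rate and a factor in precision that depends only on $\delta$ and the two rates. The range is independent of the number of subsystems, their dimensions and the number of modes. For infinite networks the bound holds region by region. Property A is also necessary: on every other bounded-degree graph, no constant can replace $1+\delta$. For finite networks without switching, a bound with a small additive excess holds on all bounded-degree graphs.

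## I. Introduction

A continuous abstraction replaces a control system by one of lower dimension, and a simulation function bounds the distance between their outputs [3], [4]. The abstraction is useful to the extent that its dimension is small, because the cost of subsequent controller synthesis grows quickly with dimension. For a large network, the abstraction should also be computed from local data and should itself be a network.

Compositional methods meet the last two requirements by abstracting each subsystem separately [5]. Sharifi, Swikir, Noroozi and Zamani [1], [2] made this approach independent of network size. Using the small-gain theorem of [6], they showed that local simulation functions of infinitely many switched subsystems add up to a global one. Their theorem takes the local abstractions as given. It leaves open how small these can be, and how much is lost in comparison with a *monolithic* abstraction, which may mix all states and depend on all modes.

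The model reduction literature we know does not settle this question. Structured balancing [7], [8], other network-preserving reductions [9], [10], and balancing of switched systems [11] give error bounds for particular constructions. They do not bound the resulting dimension by the unstructured optimum. Even for one system, minimal dimension is described by a rank-constrained matrix inequality [12], usually treated by heuristics [13]. Near-optimality of local architectures is known for time-invariant linear-quadratic *controllers* [14], where the optimum is given by a Riccati equation and no rank constraint occurs.

This paper shows that compositionality costs almost nothing in dimension, provided that abstract subsystems may interact over a bounded distance. Throughout, networks are linear and quadratically stable. Abstractions are linear, receive the same input, and have a mode-independent quadratic simulation function. In this setting we prove three results.

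- On a graph with property A, a compositional abstraction comes within a factor $1+\delta$ of the least monolithic dimension. It loses an arbitrarily small amount of decay rate and a constant factor in precision (Theorem IV.1).
- On every bounded-degree graph without property A, the statement fails for every constant factor (Theorem V.2).
- For finite networks without switching, the excess can be made an arbitrarily small fraction of the original dimension on any bounded-degree graph, again with such losses in rate and precision (Theorem V.3).

The main step is a packing inequality (Lemma IV.3). On each patch we take a stationary point of a log-determinant-type function of generalized Hankel singular values. We prove that, over disjoint patches, the resulting dimensions add up to little more than the dimension of any monolithic abstraction. The use of first-order conditions is modeled on Lewis's lemma [15]. Joining locally optimal spaces by a partition of unity is familiar from multiscale finite elements [16]. The counterexample is inspired by the ghost operators of [20], and the additive bound uses spectral sparsification [21], [22].

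*Notation:* All spaces are real, and $|\cdot|$ is the $\ell^2$ norm, or the cardinality of a set. For $W\succeq0$ we write $|x|_W^2=\langle x,Wx\rangle$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. For a weight $w$ and a set $F$, we put $w(F)=\sum_{i\in F}w(i)$.

## II. System Description

Let $G$ be a countable graph with vertex set $\mathcal I$, degrees at most $\Delta\ge1$, and distance $d$. It need not be connected. We write $i\sim j$ for adjacency and set
$$F^{+k}=\{i:d(i,F)\le k\},\qquad \nu(k)=\sup_i|\{i\}^{+k}|.$$
The subsystem at vertex $i$ has state $x_i\in\mathbb R^{n_i}$, a finite-dimensional input and output, and a finite mode set $S_i$. In mode $s=(s_i)\in S=\prod_iS_i$ it obeys
$$x_i^+=\sum_{j\in\{i\}^{+1}}A_{ij,s_i,s_j}x_j+B_{i,s_i}u_i,\qquad y_i=C_{i,s_i}x_i .\tag{1}$$
The modes switch arbitrarily and independently. Blocks may vanish in some modes, so the topology may switch too. This covers the linear networks of [1] whose degrees are bounded.

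Vertices may be empty, with no state, input or output. The network is *finite* if only finitely many vertices are occupied. On the $\ell^2$ sums of the local spaces we write the network as
$$\Sigma:\quad x^+=A_sx+B_su,\qquad y=C_sx ,$$
and we denote its state space by $X$. Fix $\theta\in(0,1)$ and $\kappa\ge1$.

**Assumption II.1.** We have $\|C_s\|\le1$ for all $s$, and there is an operator $M$ with $I\preceq M\preceq\kappa I$ such that, for all $s,x,u$,
$$|A_sx+B_su|_M^2\le\theta|x|_M^2+\kappa|u|^2 .$$

This is uniform quadratic stability with a normalized output. It gives $\|A_s\|^2\le\kappa$ and $\|B_s\|^2\le\kappa$. The operator $M$ need not be local, and the coupling need not be weak. An unstable network can first be stabilized by a fixed local feedback, such as the gains $K_{i,s_i}$ of [1].

Two networks *agree on* $F\subset\mathcal I$ if their dimensions, mode sets and matrices in (1) coincide for all $i,j\in F$. If $M$ is block diagonal, emptying all vertices outside $F$ gives a network that agrees with $\Sigma$ on $F$ and still satisfies Assumption II.1.

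## III. Abstractions and Their Dimension

**Definition III.1.** Let $\hat\Sigma=(\hat A_s,\hat B_s,\hat C_s)_{s\in S}$ be a linear switched system on a Hilbert space $\hat X$, with the same input and output spaces as $\Sigma$. It is a *$(\theta,\epsilon)$-abstraction* of $\Sigma$ if there is a bounded quadratic form $V\ge0$ on $X\times\hat X$ such that, for all $s,x,\hat x,u$,
$$|C_sx-\hat C_s\hat x|^2\le V(x,\hat x),\tag{2}$$
$$V(A_sx+B_su,\hat A_s\hat x+\hat B_su)\le\theta V(x,\hat x)+\epsilon^2|u|^2 .\tag{3}$$
For finite $\Sigma$, we denote by $r(\Sigma;\theta,\epsilon)$ the least dimension of such an abstraction.

Thus $V$ is a simulation function in the sense of [1], with interface $u=\hat u$. Some two-sided requirement of this kind is needed for the least dimension to be meaningful, since a stabilizable system always simulates the zero system. Iterating (3) gives, for every switching signal,
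$$|y(k)-\hat y(k)|^2\le\theta^kV(x(0),\hat x(0))+\epsilon^2\sum_{j<k}\theta^{k-1-j}|u(j)|^2 .\tag{4}$$

No structure is imposed in the definition of $r$. Under Assumption II.1 it is at most $\dim X$, as $\hat\Sigma=\Sigma$ and $V=|x-\hat x|_M^2$ show.

An operator between spaces indexed by $\mathcal I$ has *range $R$* if its $(i,j)$ block vanishes whenever $d(i,j)>R$.

**Definition III.2.** An abstraction has *range $R$* if the following hold.

- Its state is $\hat x=(\hat x_i)$ with $\hat x_i\in\mathbb R^{\hat n_i}$.
- The operators $\hat A_s,\hat B_s,\hat C_s$ have range $R$, and their $i$-th block rows depend only on the modes in $\{i\}^{+R}$.
- $V=\sum_iV_i$, where $V_i\ge0$ is a quadratic form in the concrete and abstract states in $\{i\}^{+R}$.

**Remark III.3.** Without switching, the restriction to quadratic $V$ loses nothing. Let $\Sigma$ be finite, have one mode and satisfy Assumption II.1. Suppose a finite-dimensional linear system satisfies (4) from zero initial states. After passing to its minimal realization, the error system $(\mathcal A,\mathcal B,\mathcal C)$ has spectral radius at most $\sqrt\theta$. For $\theta'>\theta$, $\epsilon'>\epsilon$ and small $\tau>0$, the matrix
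$$\Gamma=\sum_{k\ge0}\theta'^{-k}\mathcal A^k(\mathcal B\mathcal B^\top+\tau I)(\mathcal A^\top)^k$$
satisfies $\mathcal C\Gamma\mathcal C^\top\preceq\epsilon'^2I$ by (4). Then $V=\epsilon'^2|\cdot|^2_{\Gamma^{-1}}$ satisfies (2) and (3) with $(\theta',\epsilon')$.

## IV. Compositional Construction of Nearly Minimal Abstractions

The graph $G$ has *property A* [17] if it satisfies the following conditions. They are equivalent for bounded-degree graphs [18, Theorem 1].

**(A1)** For every $\zeta>0$ there are $D\in\mathbb N$ and functions $\psi_b:\mathcal I\to[0,1]$, $b\in\mathcal I$, supported in $\{b\}^{+D}$, such that $\sum_b\psi_b^2=1$ and $\sum_b(\psi_b(i)-\psi_b(j))^2\le\zeta^2$ for $i\sim j$.

**(A2)** For every $\beta>0$ there is $K$ with the following property. For every finite $E$ and every weight $w\ge0$, some $Z\subset E$ with $w(Z)\le\beta w(E)$ leaves only components of at most $K$ vertices when removed from the subgraph induced on $E$.

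**(A3)** For every $h>0$ there is $K$ such that every nonempty finite $E$ contains a nonempty $E'$ with $|E'|\le K$ that is joined to $E\setminus E'$ by fewer than $h|E'|$ edges.

The functions in (A1) are the square roots of the probability kernels used in [18]. Lattices, graphs of subexponential growth, and trees and planar graphs of bounded degree have property A. Graphs containing a sequence of expanders do not [18], [19].

The following is the main result.

**Theorem IV.1.** *Let $G$ have property A. Let $\kappa\ge1$, $0<\theta<\hat\theta<1$, $0<\epsilon\le1$, $\hat\epsilon>0$ and $c>1$ satisfy*
$$\frac1c+\frac{\epsilon}{\hat\epsilon}\sqrt{\frac{\hat\theta}{\hat\theta-\theta}}<1 .\tag{5}$$
*There is $R$, depending only on $G$ and these numbers, such that every network $\Sigma$ on $G$ satisfying Assumption II.1 has a $(\hat\theta,\hat\epsilon)$-abstraction of range $R$ with*
$$\sum_{i\in F}\hat n_i\le c\;r(\Sigma';\theta,\epsilon).\tag{6}$$
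*Here $F$ is any finite set, and $\Sigma'$ is any finite network that satisfies Assumption II.1 and agrees with $\Sigma$ on $F^{+R}$. If $\Sigma$ is finite, the total dimension of the abstraction is at most $c\,r(\Sigma;\theta,\epsilon)$.*

For $c=1+\delta$, condition (5) reads
$$\hat\epsilon>(1+1/\delta)\sqrt{\hat\theta/(\hat\theta-\theta)}\;\epsilon .$$
The loss in precision therefore does not depend on $G$, $\kappa$ or $\epsilon$.

We first fix the constants of the proof. For $\eta\in(0,1]$ put
$$\theta_1=\frac{\hat\theta}{(1+\eta)^5},\qquad \mu=\frac{\theta_1}{\theta_1-\theta},\qquad\gamma^2=\frac{\hat\epsilon^2}{(1+\eta)^5\mu},\qquad L=\frac{4\kappa}{\eta\epsilon^2}.\tag{7}$$
By (5), we can take $\eta$ so small that $\theta_1>\theta$ and $(1+\eta)^2\epsilon/\gamma<1-1/c$. Then
$$c_0:=\bigl(1-(1+\eta)^2\epsilon/\gamma\bigr)^{-1}\in(1,c).$$

### A. Local problems

A *patch* is a finite set $\Omega\subset\mathcal I$, and we write $\bar\Omega=\Omega^{+1}$. Consider symmetric matrices $W,Y$ on the states in $\bar\Omega$, with spectrum in $[L^{-1},L]$. Let $\mathcal W(\Omega)$ and $\mathcal Y(\Omega)$ be the sets of those satisfying, respectively,
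$$|A_sx+B_su|_W^2\le\theta|x|_W^2+|u|^2,\tag{8}$$
$$|A_s^\top\xi|_Y^2\le\theta|\xi|_Y^2,\qquad|C_s^\top y|_Y^2\le|y|^2,\tag{9}$$
for all $s$ and all $x,u,\xi,y$ supported in $\Omega$.

These are finitely many linear matrix inequalities, and they involve only the subsystems in $\bar\Omega$. Both sets are convex and compact. They contain the principal submatrices on $\bar\Omega$ of $M/\kappa$ and $M^{-1}$, respectively.

For $(W,Y)\in\mathcal W(\Omega)\times\mathcal Y(\Omega)$, take a singular value decomposition and define $v_l,\xi_l$ by
$$Y^{-1/2}W^{-1/2}=\sum_l\sigma_lf_le_l^\top,\qquad v_l=W^{-1/2}e_l,\qquad\xi_l=Y^{-1/2}f_l .$$
Then $|v_l|_W=|\xi_l|_Y=1$, and $\langle\xi_l,v_{l'}\rangle$ equals $\sigma_l$ for $l=l'$ and zero otherwise.

Fix a continuous $p:(0,\infty)\to[0,1]$ that vanishes on $(0,\gamma/(1+\eta)]$ and equals one on $[\gamma,\infty)$. Put $p_l=p(\sigma_l)$ and
$$\Phi(W,Y)=\sum_l\int_0^{\sigma_l}p(\tau)\,\frac{d\tau}{\tau}.$$
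The numbers $\sigma_l^{-2}$ are the eigenvalues of $W^{1/2}YW^{1/2}$, with eigenvectors $e_l$, and of $Y^{1/2}WY^{1/2}$, with eigenvectors $f_l$. Hence $\Phi$ is the trace of a $C^1$ function $g$ of either matrix, where $g'(t)=-p(t^{-1/2})/(2t)$. Since $\sigma_lW^{1/2}e_l=\xi_l$ and $\sigma_lY^{1/2}f_l=v_l$, its derivative in the direction $(\dot W,\dot Y)$ is
$$-\tfrac12\sum_lp_l\bigl(v_l^\top\dot Wv_l+\xi_l^\top\dot Y\xi_l\bigr).$$
A minimizer of $\Phi$ exists by compactness, and by convexity of the constraints it satisfies
$$\sum_lp_l|v_l|_{W'}^2\le\sum_lp_l,\qquad\sum_lp_l|\xi_l|_{Y'}^2\le\sum_lp_l\tag{10}$$
for all $W'\in\mathcal W(\Omega)$ and $Y'\in\mathcal Y(\Omega)$.

For each patch, fix a pair $(W_\Omega,Y_\Omega)$ satisfying (10). Global minimality is not needed, and (10) can be checked by two semidefinite programs. Let $\hat n(\Omega)$ be the number of $l$ with $\sigma_l>\gamma$. Let $\Pi_\Omega$ be the matrix with the $\hat n(\Omega)$ rows $(\sigma_l^2/\gamma^2-1)^{1/2}e_l^\top W_\Omega^{1/2}$, for these $l$. Since $W_\Omega^{-1/2}Y_\Omega^{-1}W_\Omega^{-1/2}=\sum_l\sigma_l^2e_le_l^\top$, we have
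$$\gamma^2\Pi_\Omega^\top\Pi_\Omega\preceq Y_\Omega^{-1}\preceq\gamma^2\bigl(W_\Omega+\Pi_\Omega^\top\Pi_\Omega\bigr).\tag{11}$$

### B. Comparison with monolithic abstractions

The first lemma is a version, with uniform bounds, of the necessity part of the rank conditions in [12].

**Lemma IV.2.** *Let $\Sigma'$ be finite and satisfy Assumption II.1. Let $\epsilon,\eta\in(0,1]$, $L=4\kappa/(\eta\epsilon^2)$ and $r=r(\Sigma';\theta,\epsilon)$. There are $W_*,Y_*$ with spectrum in $[L^{-1},L]$ that satisfy (8) and (9) for $\Sigma'$ and all vectors, such that $Y_*^{-1/2}W_*^{-1/2}$ has at most $r$ singular values larger than $(1+\eta)\epsilon$.*

*Proof.* Let $V$ belong to an abstraction of dimension $r$. The form $\bar V=V+\eta\epsilon^2\kappa^{-1}|x|_M^2$ satisfies (2) and (3) with $(1+\eta)\epsilon^2$ in place of $\epsilon^2$. Define
$$|x|_{Q_0}^2=\bar V(x,0),\qquad|x|_{H_0}^2=\min_{\hat x}\bar V(x,\hat x).$$
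Then $Q_0\succeq H_0\succeq\eta\epsilon^2\kappa^{-1}I$. The Schur complement formula gives $\operatorname{rank}(Q_0-H_0)\le r$.

Taking $\hat x=0$ and $u=0$ gives $A_s^\top Q_0A_s\preceq\theta Q_0$ and $C_s^\top C_s\preceq Q_0$. Equivalently, $Q_0^{-1}$ satisfies (9). So does $M^{-1}$, and hence so does
$$Y_*=(Q_0^{-1}+\eta M^{-1})/(1+\eta).$$

Taking the minimizing $\hat x$ in (3) gives
$$|A_sx+B_su|_{H_0}^2\le\theta|x|_{H_0}^2+(1+\eta)\epsilon^2|u|^2 .$$
The matrix $H_1=(H_0^{-1}+\eta M^{-1})^{-1}$ satisfies the same inequality. Indeed,
$$|x|_{H_1}^2=\min_{x'+x''=x}\bigl(|x'|_{H_0}^2+\eta^{-1}|x''|_M^2\bigr),$$
and we can split $A_sx+B_su$ as $(A_sx'+B_su)+A_sx''$. Thus $W_*=H_1/((1+\eta)\epsilon^2)$ satisfies (8).

Both $Q_0^{-1}+\eta M^{-1}$ and $H_0^{-1}+\eta M^{-1}$ have spectrum in $[\eta/\kappa,\,2\kappa/(\eta\epsilon^2)]$, which gives the spectral bounds. Finally,
$$W_*^{-1}-(1+\eta)^2\epsilon^2Y_*=(1+\eta)\epsilon^2(H_0^{-1}-Q_0^{-1})$$
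has rank at most $r$. So $Y_*^{-1/2}W_*^{-1}Y_*^{-1/2}$ differs from $(1+\eta)^2\epsilon^2I$ by a matrix of rank at most $r$. ∎

**Lemma IV.3 (packing inequality).** *Let $\Omega_1,\dots,\Omega_q$ be patches for which the sets $\bar\Omega_a$ are pairwise disjoint. Let $\Sigma'$ be finite, satisfy Assumption II.1, and agree with $\Sigma$ on $\bigcup_a\bar\Omega_a$. Then*
$$\sum_a\hat n(\Omega_a)\le c_0\,r(\Sigma';\theta,\epsilon).$$

*Proof.* Take $W_*,Y_*,r$ from Lemma IV.2. The principal submatrices of $W_*$ and $Y_*$ on $\bar\Omega_a$ belong to $\mathcal W(\Omega_a)$ and $\mathcal Y(\Omega_a)$, so they may be used in (10).

Collect, from all patches, the indices $l$ with $p_l>0$, and put $\varpi=\sum_lp_l$. Each such index has $\sigma_l\ge\gamma/(1+\eta)$. Also $\sum_a\hat n(\Omega_a)\le\varpi$.

Let $\mathsf V$ and $\mathsf Z$ have the columns $\sqrt{p_l/\sigma_l}\,v_l$ and $\sqrt{p_l/\sigma_l}\,\xi_l$, extended by zero. Vectors from different patches have disjoint supports, so $\mathsf Z^\top\mathsf V=\operatorname{diag}(p_l)$. Summing (10) over the patches gives
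$$\|W_*^{1/2}\mathsf V\|_F^2\le(1+\eta)\varpi/\gamma,\qquad\|Y_*^{1/2}\mathsf Z\|_F^2\le(1+\eta)\varpi/\gamma .$$
Write $Y_*^{-1/2}W_*^{-1/2}=T_1+T_2$ with $\operatorname{rank}T_1\le r$ and $\|T_2\|\le(1+\eta)\epsilon$. Then
$$\operatorname{diag}(p_l)=(Y_*^{1/2}\mathsf Z)^\top(T_1+T_2)\,W_*^{1/2}\mathsf V .$$
Let $\mathsf P$ be the orthogonal projection onto the kernel of $T_1W_*^{1/2}\mathsf V$. This kernel has codimension at most $r$. Using $p_l\le1$ and the Cauchy–Schwarz inequality,
$$\varpi-r\le\operatorname{tr}\bigl(\operatorname{diag}(p_l)\mathsf P\bigr)=\operatorname{tr}\bigl((Y_*^{1/2}\mathsf Z)^\top T_2W_*^{1/2}\mathsf V\mathsf P\bigr)\le(1+\eta)^2\frac\epsilon\gamma\,\varpi .$$
Hence $\varpi\le c_0r$. ∎

The lemma is informative even for one patch containing the whole system. It then says that every stationary point of $\Phi$ certifies a lower bound on the dimension of all abstractions.

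### C. Composition of the local solutions

Put $\zeta=\eta\sqrt{\theta/\kappa}/(L\Delta)$. Let $(\Omega_a)$ be patches of uniformly bounded diameter, with each vertex in finitely many $\bar\Omega_a$. Let $\phi_a:\mathcal I\to[0,1]$ be supported in $\Omega_a$ and satisfy
$$\sum_a\phi_a^2=1,\qquad\sum_a(\phi_a(i)-\phi_a(j))^2\le\zeta^2\quad\text{for }i\sim j.\tag{12}$$
The $\phi_a$ act on states, inputs and outputs by multiplication. Writing $W_a=W_{\Omega_a}$ and so on, define
$$W=\sum_a\phi_aW_a\phi_a,\qquad Y=\sum_a\phi_aY_a\phi_a,\qquad\Pi x=(\Pi_a\phi_ax)_a .$$
We assign the $\hat n(\Omega_a)$ coordinates $\Pi_a\phi_ax$ to one occupied vertex of $\bar\Omega_a$. This defines the dimensions $\hat n_i$ and the space $\hat X$. All three operators have range $R_0=\sup_a\operatorname{diam}\bar\Omega_a$.

**Lemma IV.4.** *The spectra of $W$ and $Y$ lie in $[L^{-1},L]$, and $\|\Pi\|^2\le L/\gamma^2$. With $Q=Y^{-1}$, we have for all $s,x,u$*
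$$|A_sx+B_su|_W^2\le(1+\eta)^2\bigl(\theta|x|_W^2+|u|^2\bigr),\tag{13}$$
$$|A_sx|_Q^2\le(1+\eta)^2\theta|x|_Q^2,\qquad|C_sx|\le|x|_Q,\tag{14}$$
$$Q\preceq\gamma^2(W+\Pi^\top\Pi).\tag{15}$$

*Proof.* The norm bounds follow from $\sum_a\phi_a^2=1$ and (11).

The vector $t_a=(\phi_aA_s-A_s\phi_a)x$ is supported in $\bar\Omega_a$. Its $i$-th block is $\sum_{j\sim i}(\phi_a(i)-\phi_a(j))A_{ij,s_i,s_j}x_j$. By Cauchy–Schwarz and (12), $\sum_a|t_a|^2\le\Delta^2\zeta^2\kappa|x|^2$. Therefore
$$\sum_a|t_a|_{W_a}^2\le L^2\Delta^2\zeta^2\kappa|x|_W^2=\eta^2\theta|x|_W^2 .$$
Since $B_s$ is block diagonal,
$$\phi_a(A_sx+B_su)=A_s\phi_ax+B_s\phi_au+t_a .$$
Minkowski's inequality and (8) now give (13).

The same argument for $A_s^\top$ and $Y$ gives $A_sYA_s^\top\preceq(1+\eta)^2\theta Y$. Since $C_s$ is block diagonal, (9) gives $C_sYC_s^\top\preceq I$. These two inequalities are equivalent to (14).

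Finally,
$$\langle\xi,x\rangle=\sum_a\langle\phi_a\xi,\phi_ax\rangle\le|\xi|_Y\Bigl(\sum_a|\phi_ax|_{Y_a^{-1}}^2\Bigr)^{1/2}.$$
Taking $\xi=Qx$ gives $|x|_Q^2\le\sum_a|\phi_ax|^2_{Y_a^{-1}}$, and (15) follows from (11). ∎

The next proposition holds for arbitrary positive values of its constants.

**Proposition IV.5.** *Let $W,Y$ and $\Pi:X\to\hat X$ be mode-independent operators of range $R_0$, with $W,Y$ self-adjoint, that satisfy the conclusions of Lemma IV.4. Let $\theta_1>\theta$ and $\mu=\theta_1/(\theta_1-\theta)$. Then $\Sigma$ has a $\bigl((1+\eta)^5\theta_1,\,(1+\eta)^{5/2}\sqrt\mu\,\gamma\bigr)$-abstraction on $\hat X$ whose range depends only on $R_0,L,\gamma,\eta$.*

*Proof.* Put
$$\Theta=W+\Pi^\top\Pi,\qquad T=\Theta^{-1}\Pi^\top\Pi,\qquad\Lambda=W^{1/2}\Theta^{-1}W^{1/2}.$$
Then $0\preceq\Lambda\preceq I$ and $I-T=\Theta^{-1}W$. For $v\in X$ and $v'=W^{1/2}v$, inequality (15) gives
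$$\gamma^{-2}|v-Tv|_Q^2\le|v-Tv|_\Theta^2=\langle v',\Lambda v'\rangle .$$
Moreover,
$$|Tv|_W^2=|(I-\Lambda)v'|^2\le\langle v',(I-\Lambda)v'\rangle .$$
The two right-hand sides add up to $|v|_W^2$.

The spectrum of $\Theta$ lies in $[L^{-1},L+L/\gamma^2]$. Approximate $1/t$ on this interval by a polynomial $q$, and put $P=q(\Theta)\Pi^\top$. Then $P\Pi$ is close to $T$ in norm. For a suitable $q$ depending only on $L,\gamma,\eta$, we obtain
$$\gamma^{-2}|v-P\Pi v|_Q^2+|P\Pi v|_W^2\le(1+\eta)^2|v|_W^2\qquad\text{for all }v.\tag{16}$$

Define the abstraction by
$$\hat A_s=\Pi A_sP,\qquad\hat B_s=\Pi B_s,\qquad\hat C_s=C_sP .$$
Put $z=P\hat x$, $\tilde x=x-z$ and
$$V_0=|\tilde x|_Q^2+\mu\gamma^2|z|_W^2 .$$
By (14), $V_0$ satisfies (2). With $v=A_sz+B_su$, the successor states satisfy $z^+=P\Pi v$ and $\tilde x^+=A_s\tilde x+(v-P\Pi v)$. Since $\theta/\theta_1+1/\mu=1$, Young's inequality, followed by (13), (14) and (16), gives
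$$\begin{aligned}V_0^+&\le\frac{\theta_1}{\theta}|A_s\tilde x|_Q^2+\mu\gamma^2\bigl(\gamma^{-2}|v-P\Pi v|_Q^2+|P\Pi v|_W^2\bigr)\\&\le(1+\eta)^2\theta_1|\tilde x|_Q^2+(1+\eta)^4\mu\gamma^2\bigl(\theta|z|_W^2+|u|^2\bigr)\\&\le(1+\eta)^4\bigl(\theta_1V_0+\mu\gamma^2|u|^2\bigr).\end{aligned}$$

It remains to make the simulation function local. Choose polynomials $q_1,q_2$ such that $t\,q_1(t)^2$ and $q_2(t)^2/t$ lie in $[1,1+\eta]$ for $t\in[L^{-1},L]$. Put
$$V=|q_1(Y)\tilde x|^2+\mu\gamma^2|q_2(W)z|^2 .$$
Then $V_0\le V\le(1+\eta)V_0$, so $V$ satisfies (2) and (3) with the stated constants. Splitting both norms by vertices gives the functions $V_i$. All ranges are bounded in terms of $R_0$ and the degrees of $q,q_1,q_2$. ∎

### D. Choice of the patches

The patches must overlap for (12) to hold, whereas Lemma IV.3 requires disjointness. We reconcile these by using two scales. Large disjoint patches cover most of the network. Small overlapping patches cover the seams, which are placed where the small patches need few states.

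**Lemma IV.6.** *Let $\beta>0$, let $K$ be given by (A2), and put $m=\lceil1/\beta\rceil$. For every $w:\mathcal I\to[0,\infty)$ there is $Z\subset\mathcal I$ such that all components of $G-Z$ have at most $K$ vertices, and*
$$w(Z\cap F)\le2\beta\,w(F^{+m})\qquad\text{for every finite }F.$$

*Proof.* Exhaust $\mathcal I$ by increasing finite sets $E_n$. Let $Z_n\subset E_n$ have least weight among the sets whose removal from $E_n$ leaves components of at most $K$ vertices.

Suppose $F^{+m}\subset E_n$. For some $j\in\{1,\dots,m\}$, the layer $F^{+j}\setminus F^{+(j-1)}$ has weight at most $\beta w(F^{+m})$. Replace $Z_n\cap F^{+j}$ by the union of this layer and the set provided by (A2) for $F^{+(j-1)}$. The layer separates $F^{+(j-1)}$ from the complement of $F^{+j}$, so the new set is admissible. Minimality gives $w(Z_n\cap F)\le2\beta w(F^{+m})$.

Let $Z$ be a pointwise limit of a subsequence of $(Z_n)$. The weight bounds pass to the limit. A connected set of $K+1$ vertices avoiding $Z$ would avoid some $Z_n$ and lie in $E_n$, which is impossible. ∎

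*Proof of Theorem IV.1.* Take $D$ and $(\psi_b)$ from (A1) with $\zeta/2$ in place of $\zeta$. Put $\ell=\lceil2\pi/\zeta\rceil$ and $\rho=D+\ell$. Since $c_0<c$, we can choose $\beta>0$ with
$$c_0\bigl(1+2\beta\,\nu(\rho)\,\nu(2D+2)\bigr)\le c .\tag{17}$$
Solve the local problems on the balls $\Omega_b=\{b\}^{+D}$. Apply Lemma IV.6 to the weight
$$w(i)=\sum_{b\in\{i\}^{+\rho}}\hat n(\Omega_b)$$
to obtain $Z,K,m$. The numbers $K$ and $m$ do not depend on $\Sigma$.

*The partition of unity.* Define
$$\alpha(i)=\frac\pi2\min\Bigl\{1,\frac{\max\{d(i,Z)-1,0\}}{\ell}\Bigr\}.$$
We use two families of patches.

- For each component $\mathcal C$ of $G-Z$, take $\Omega_{\mathcal C}=\{i\in\mathcal C:d(i,Z)\ge2\}$ and $\phi_{\mathcal C}=1_{\mathcal C}\sin\alpha$. Then $\bar\Omega_{\mathcal C}\subset\mathcal C$.
- For each $b$ with $d(b,Z)\le\rho$, take $\Omega_b$ and $\phi_b=\psi_b\cos\alpha$. For all other $b$, the function $\psi_b\cos\alpha$ vanishes identically.

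The squares of these functions sum to one. Let $i\sim j$, so that $|\alpha(i)-\alpha(j)|\le\pi/(2\ell)$. If $\alpha$ is nonzero at $i$ or at $j$, both vertices lie in the same component. Hence, between $i$ and $j$, the vector $(\phi_{\mathcal C})_{\mathcal C}$ changes by at most $\pi/(2\ell)$. The vector $(\phi_b)_b$ changes by at most $\zeta/2+\pi/(2\ell)$. The sum is at most $\zeta$, so (12) holds.

By Lemma IV.4, Proposition IV.5 and (7), we obtain a $(\hat\theta,\hat\epsilon)$-abstraction whose range is bounded independently of $\Sigma$. Let $R$ be at least this bound, at least $K$, and at least $2D+2+2\rho+m$.

*The dimension.* Let $F$ and $\Sigma'$ be as in the theorem, and put $r=r(\Sigma';\theta,\epsilon)$. A patch $\Omega_{\mathcal C}$ contributes states to $F$ only if $\mathcal C$ meets $F$. These components are disjoint and lie in $F^{+K}$. By Lemma IV.3, they contribute at most $c_0r$ states.

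A patch $\Omega_b$ contributes only if $b\in F^{+(D+1)}$ and $d(b,Z)\le\rho$. In that case $b$ is within distance $\rho$ of $Z\cap F_1$, where $F_1=F^{+(D+1+\rho)}$. These patches therefore contribute at most
$$w(Z\cap F_1)\le2\beta\,w(F_1^{+m})\le2\beta\,\nu(\rho)\sum_{b\in F_1^{+(m+\rho)}}\hat n(\Omega_b).$$
Color $\mathcal I$ greedily with $\nu(2D+2)$ colors, so that distinct vertices of the same color are more than $2D+2$ apart. Within one color class, the sets $\bar\Omega_b$ in the last sum are disjoint and lie in $F^{+R}$. Lemma IV.3 bounds that sum by $\nu(2D+2)\,c_0r$.

Adding the two contributions and using (17) proves (6). For finite $\Sigma$, take $\Sigma'=\Sigma$ and let $F$ be the set of occupied vertices. ∎

**Remark IV.7.** The construction never uses a monolithic abstraction. All matrix inequalities are posed on patches of bounded size. The only nonlocal step is the choice of $Z$, which uses only the integers $\hat n(\Omega_b)$. The resulting abstraction is also input-to-state stable, because $V$ bounds $|P\hat x|^2$ and $\hat x^+=\Pi(A_sP\hat x+B_su)$.

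## V. Networks without Property A

We first introduce a family of test networks. Let $E\subset\mathcal I$ be finite, let $\mathcal L$ be the Laplacian of the subgraph induced on $E$, and put $H=I-\mathcal L/(2\Delta)$. Then $0\preceq H\preceq I$ and $H\mathbf 1=\mathbf 1$.

For $t\ge1$, the network $\Sigma_{E,t}$ has state $(x^0,\dots,x^t)$ with $x^j\in\mathbb R^E$, and dynamics
$$(x^0)^+=O_su,\qquad(x^j)^+=\sqrt\theta\,Hx^{j-1}\quad(1\le j\le t),\qquad y=O_sx^t .$$
Here $O_s=\operatorname{diag}(s_i)$. We take either $S_i=\{1\}$, so that there is no switching, or $S_i=\{0,1\}$, so that each input and output port can be disconnected. Assumption II.1 holds with $M=I$ and $\kappa=1$.

**Lemma V.1.** *(i) If $H^t$ has $k$ eigenvalues larger than $\epsilon$, then $r(\Sigma_{E,t};\theta,\epsilon)\le(t+1)k$.*

*(ii) Let $\hat\theta\le1$ and $\hat\epsilon^2\le\theta^t/2$. Every $(\hat\theta,\hat\epsilon)$-abstraction whose output operators have range $R$ has dimension at least $|E|/(2\nu(R))$.*

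*Proof.* (i) Let the columns of $U$ be orthonormal eigenvectors of $H$ for these $k$ eigenvalues. Take
$$(\hat x^0)^+=U^\top O_su,\qquad(\hat x^j)^+=\sqrt\theta\,U^\top HU\hat x^{j-1},\qquad\hat y=O_sU\hat x^t ,$$
and $V=\sum_j|H^{t-j}(x^j-U\hat x^j)|^2$. Then (2) holds, and
$$V^+\le\theta V+|H^t(I-UU^\top)O_su|^2\le\theta V+\epsilon^2|u|^2 .$$

(ii) Keep all modes equal to one and start from zero. Apply $u(0)=\mathbf 1$ and zero input afterwards. Then $y(t+1)=\theta^{t/2}\mathbf 1$, while (4) gives
$$|y(t+1)-\hat y(t+1)|^2\le\theta^t|E|/2 .$$
So $\hat y_i(t+1)\ne0$ for at least half of the vertices $i\in E$. Each of these is within distance $R$ of a vertex carrying an abstract state. ∎

**Theorem V.2.** *Suppose $G$ does not have property A. There is $\omega<1$ such that, for every $\theta\in(\omega,1)$ and $\chi\ge1$, some $\epsilon\in(0,1]$ has the following property. For all $R$ and $c$, there is a finite network $\Sigma$ on $G$, without switching and satisfying Assumption II.1 with $\kappa=1$, for which every $(\hat\theta,\chi\epsilon)$-abstraction of range $R$ with $\hat\theta\le1$ has dimension larger than $c\,r(\Sigma;\theta,\epsilon)$.*

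*Proof.* Condition (A3) fails for some $h\in(0,1]$. Put $\omega=1-h^2/(4\Delta^2)$. Given $\theta>\omega$ and $\chi$, choose $t$ with $\chi^2\omega^t\le\theta^t/2$, and put $\epsilon=\omega^{t/2}$.

For any $m$, there is a nonempty finite $E$ in which every subset $E'$ of at most $\nu(m)$ vertices is joined to $E\setminus E'$ by at least $h|E'|$ edges. Let $f\in\mathbb R^E$ be supported on at most $\nu(m)$ vertices. Apply this edge bound to the level sets of $f^2$. Summing over the edges of $E$, we get the usual Cheeger estimate
$$h|f|^2\le\sum_{\{i,j\}}|f_i^2-f_j^2|\le\langle f,\mathcal Lf\rangle^{1/2}\bigl(2\Delta|f|^2\bigr)^{1/2}.$$
Hence $\langle f,Hf\rangle\le\omega|f|^2$.

The entry $(H^m)_{ii}$ depends only on the principal submatrix of $H$ on $E\cap\{i\}^{+m}$. That submatrix has norm at most $\omega$, so $\operatorname{tr}H^m\le\omega^m|E|$. Consequently $H$ has at most $\omega^{m/2}|E|$ eigenvalues larger than $\sqrt\omega$.

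By Lemma V.1,
$$r(\Sigma_{E,t};\theta,\epsilon)\le(t+1)\,\omega^{m/2}|E| ,$$
whereas every abstraction in the statement has dimension at least $|E|/(2\nu(R))$. Take $m$ large. ∎

Theorems IV.1 and V.2 together show that, among bounded-degree graphs, the conclusion of Theorem IV.1 characterizes property A.

In the counterexample, both dimensions may be small compared with $\dim X$. Without switching, an excess of this kind is the worst that can happen.

**Theorem V.3.** *Let $\kappa\ge1$, $0<\theta<\hat\theta<1$ and $\epsilon,\delta\in(0,1]$. There is $R$, depending only on these numbers, with the following property. On any bounded-degree graph, every finite network without switching that satisfies Assumption II.1 has a $\bigl(\hat\theta,\,2\epsilon/(\hat\theta-\theta)\bigr)$-abstraction of range $R$ and dimension at most*
$$r(\Sigma;\theta,\epsilon)+\lceil\delta\dim X\rceil .$$

We use a special case of the dual-set sparsification lemma [22, Section 3]. If $U\in\mathbb R^{n\times r}$ has orthonormal columns and $1\le r<m\le n$, there is a diagonal $\mathsf D\succeq0$ with at most $m$ nonzero entries such that
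$$U^\top\mathsf DU\succeq\bigl(1-\sqrt{r/m}\bigr)^2I,\qquad\mathsf D\preceq\bigl(1+\sqrt{n/m}\bigr)^2I .$$
The coordinate projection $1_J$ onto the support $J$ of $\mathsf D$ then satisfies
$$U^\top1_JU\succeq\frac{(\sqrt m-\sqrt r)^2}{(\sqrt m+\sqrt n)^2}I\succeq\frac{(m-r)^2}{16n^2}I .\tag{18}$$

*Proof of Theorem V.3.* Let $n=\dim X$, $\theta'=(\theta+\hat\theta)/2$ and $\mu'=\theta'/(\theta'-\theta)$. For small $\eta>0$, take $W_*,Y_*,L,r$ from Lemma IV.2. Put $\tau=\eta/(\kappa\mu'L)$ and
$$\Gamma=\sum_{k\ge0}\theta'^{-k}A^k(BB^\top+\tau I)(A^\top)^k,\qquad Q=\sum_{k\ge0}\theta'^{-k}(A^\top)^k(C^\top C+\tau I)A^k .$$
Since $\|A^k\|^2\le\kappa\theta^k$, both series converge at a uniform geometric rate. Their spectra lie in $[\tau,\kappa\mu'(\kappa+\tau)]$. The matrices $W=\Gamma^{-1}$ and $Y=Q^{-1}$ satisfy (8) and (9) for all vectors, with $\theta'$ in place of $\theta$.

Inequality (8) for $W_*$ is equivalent to $\theta^{-1}AW_*^{-1}A^\top+BB^\top\preceq W_*^{-1}$. Inequality (9) for $Y_*$ gives $(A^\top)^kC^\top CA^k\preceq\theta^kY_*^{-1}$. The terms containing $\tau$ add at most $(\eta/L)I$ to each series. Hence
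$$\Gamma\preceq(1+\eta)W_*^{-1},\qquad Q\preceq(1+\eta)\mu'Y_*^{-1}.$$
By monotonicity of eigenvalues, $\Gamma^{1/2}Q\Gamma^{1/2}$ has at most $r$ eigenvalues larger than $\gamma^2:=(1+\eta)^4\mu'\epsilon^2$.

Let $\Xi$ be the square root of the positive part of $\gamma^{-2}\Gamma^{1/2}Q\Gamma^{1/2}-I$. It has rank at most $r$. By (18), there is a set $J$ of at most $m=r+\lceil\delta n\rceil$ coordinates with
$$\Xi\,1_J\,\Xi\succeq(\delta^2/16)\,\Xi^2 .$$
If $m>n$, take all coordinates, and if $r=0$, take none. The map
$$\Pi=(4/\delta)\,1_J\,\Xi\,\Gamma^{-1/2}:X\to\mathbb R^J$$
then satisfies $Q\preceq\gamma^2(W+\Pi^\top\Pi)$. Each coordinate in $J$ stays at its own vertex.

Truncate the two series, and approximate the matrix functions by polynomials on the fixed spectral intervals. This approximates $W,Y,\Pi$ in norm by operators whose range depends only on the accuracy and the given constants. Subtracting a small multiple of $I$, we may assume that the approximant of $Y$ is at most $Y$. Sufficiently accurate approximants satisfy the conclusions of Lemma IV.4, with $\theta'$ for $\theta$, $(1+\eta)\gamma$ for $\gamma$, and a larger constant for $L$.

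Apply Proposition IV.5 with $\theta_1=\hat\theta/(1+\eta)^5$. As $\eta\to0$, the square of the resulting precision tends to
$$\frac{\theta'}{\theta'-\theta}\cdot\frac{\hat\theta}{\hat\theta-\theta'}\,\epsilon^2<\frac{4\epsilon^2}{(\hat\theta-\theta)^2}.$$
A small $\eta$, depending only on $\theta$ and $\hat\theta$, completes the proof. ∎

## VI. Example

We compare Theorem IV.1 with abstraction subsystem by subsystem. Let $G=\mathbb Z^3$, let $E$ be a cube with $N^3$ vertices, and consider $\Sigma_{E,t}$ with $S_i=\{0,1\}$. Each subsystem has $t+1$ states, and there are $2^{N^3}$ global modes. Fix $\hat\epsilon\in(0,1/3]$ and $t\ge2$, and take
$$\theta=1-\frac1t,\qquad\hat\theta=1-\frac1{2t},\qquad\epsilon=\frac{\hat\epsilon}{3\sqrt t},\qquad c=2 .$$
Condition (5) holds because $1/2+\sqrt2/3<1$.

The eigenvalues of $\mathcal L$ are
$$\sum_{j=1}^3\bigl(2-2\cos(\pi a_j/N)\bigr)\ge4|a|^2/N^2,\qquad a\in\{0,\dots,N-1\}^3 .$$
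The corresponding eigenvalue of $H^t$ is at most $\exp(-t|a|^2/(3N^2))$. By Lemma V.1(i) and Theorem IV.1, there is a $(\hat\theta,\hat\epsilon)$-abstraction, with range independent of $N$, of dimension at most
$$2(t+1)\Bigl(1+N\sqrt{3\ln(1/\epsilon)/t}\Bigr)^3 .$$
For large $N$, this is $O\bigl(t^{-1/2}\ln^{3/2}(t/\hat\epsilon)\bigr)$ states per subsystem, which tends to zero as $t$ grows.

On the other hand, $\hat\epsilon^2\le1/9<\theta^t/2$, so Lemma V.1(ii) applies. If each abstract subsystem produces its own output, as in [1], then $\hat C_s$ has range zero, and at least half a state per subsystem is needed. Abstraction subsystem by subsystem therefore loses an unbounded factor, even on a lattice. The same bound shows that no single range $R$ can serve for all values of the parameters in Theorem IV.1.

## VII. Conclusions

For quadratically stable networks of linear switched systems, we compared compositional abstractions with the best unstructured ones. On graphs with property A, local matrix inequalities produce an abstraction of bounded range whose dimension is within a factor $1+\delta$ of the optimum. The cost is a small loss in rate and a constant factor in precision. Among bounded-degree graphs, property A is exactly the condition under which this holds. For finite networks without switching, an additive version holds on all such graphs.

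The comparison is with linear abstractions that share the input and have a mode-independent quadratic simulation function. We have not treated mode-dependent simulation functions or nonlinear subsystems, and we do not claim that the trade-off (5) is optimal.

## References

[1] M. Sharifi, A. Swikir, N. Noroozi, and M. Zamani, "Compositional construction of abstractions for infinite networks of switched systems," arXiv:2109.13832, 2021.

[2] M. Sharifi, A. Swikir, N. Noroozi, and M. Zamani, "Compositional construction of abstractions for infinite networks of discrete-time switched systems," arXiv:2101.08873, 2021.

[3] A. Girard and G. J. Pappas, "Hierarchical control system design using approximate simulation," *Automatica*, vol. 45, 2009.

[4] A. Girard and G. J. Pappas, "Approximate bisimulation relations for constrained linear systems," *Automatica*, vol. 43, 2007.

[5] M. Rungger and M. Zamani, "Compositional construction of approximate abstractions of interconnected control systems," *IEEE Trans. Control Netw. Syst.*, vol. 5, 2018.

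[6] C. Kawan, A. Mironchenko, A. Swikir, N. Noroozi, and M. Zamani, "A Lyapunov-based ISS small-gain theorem for infinite networks," arXiv:1910.12746, 2019.

[7] C. L. Beck, J. Doyle, and K. Glover, "Model reduction of multidimensional and uncertain systems," *IEEE Trans. Autom. Control*, vol. 41, 1996.

[8] H. Sandberg and R. M. Murray, "Model reduction of interconnected linear systems," *Optim. Control Appl. Methods*, vol. 30, 2009.

[9] X. Cheng and J. M. A. Scherpen, "Model reduction methods for complex network systems," arXiv:2012.02268, 2020.

[10] N. Leiter and D. Zelazo, "Interface-preserving $H_\infty$ model reduction of network systems," arXiv:2611.12583, 2026.

[11] M. Petreczky, R. Wisniewski, and J. Leth, "Balanced truncation for linear switched systems," arXiv:1302.0221, 2013.

[12] K. M. Grigoriadis, "$L_2$ and $L_2$–$L_\infty$ model reduction via linear matrix inequalities," *Int. J. Control*, vol. 68, 1997.

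[13] M. Fazel, H. Hindi, and S. Boyd, "Log-det heuristic for matrix rank minimization with applications to Hankel and Euclidean distance matrices," in *Amer. Control Conf.*, 2003.

[14] S. Shin, Y. Lin, G. Qu, A. Wierman, and M. Anitescu, "Near-optimal distributed linear-quadratic regulator for networked systems," arXiv:2204.05551, 2022.

[15] D. R. Lewis, "Ellipsoids defined by Banach ideal norms," *Mathematika*, vol. 26, 1979.

[16] I. Babuška and R. Lipton, "Optimal local approximation spaces for generalized finite element methods with application to multiscale problems," *Multiscale Model. Simul.*, vol. 9, 2011.

[17] G. Yu, "The coarse Baum–Connes conjecture for spaces which admit a uniform embedding into Hilbert space," *Invent. Math.*, vol. 139, 2000.

[18] G. Elek and Á. Timár, "Strong almost finiteness," arXiv:2308.14554, 2023.

[19] G. Elek, "Uniform local amenability implies Property A," arXiv:1912.00806, 2019.

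[20] J. Roe and R. Willett, "Ghostbusting and property A," *J. Funct. Anal.*, vol. 266, 2014.

[21] J. Batson, D. A. Spielman, and N. Srivastava, "Twice-Ramanujan sparsifiers," *SIAM J. Comput.*, vol. 41, 2012.

[22] C. Boutsidis, P. Drineas, and M. Magdon-Ismail, "Near-optimal column-based matrix reconstruction," *SIAM J. Comput.*, vol. 43, 2014; arXiv:1103.0995.
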